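# Sparse Phase Shifter Placements with Size-Independent Guarantees for Power Networks of Comparable Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sojoudi and Lavaei proved that one phase shifter per independent cycle convexifies the optimal power flow (OPF) problem under load over-satisfaction, and observed numerically that far fewer devices do almost as well. This paper determines what can be guaranteed when only a fraction $\varepsilon$ of the $m$ lines, chosen before the loads and costs are known, carry a phase shifter. Consider a lossless AC network with fixed voltage magnitudes, lines of comparable size, and line angles limited to about $\sigma$, where $\sigma^2$ is a sufficiently small multiple of $\varepsilon$. It is shown that every topology admits a placement with two properties. First, the network carries an $\Omega(\varepsilon)$ multiple of every injection pattern that it could carry with phase shifters everywhere, and this order is optimal. Second, a dispatch costing no more than the global optimum can be found in polynomial time, with exact power balance and with line limits exceeded by a factor of at most $1+O(\sigma^2/\varepsilon)$. Neither bound depends on the size of the network. With only $m^{1-\delta}$ phase shifters, for fixed $\delta>0$, the second task is NP-hard for every overload factor. The algorithm extends to lossy networks with reactive limits and a narrow voltage band, with explicit balance errors. The main tool is a dimension-free selection theorem for matrices.

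## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest generation schedule that a power network can deliver within its limits. It is NP-hard on trees [1], and strongly NP-hard for lossless meshed networks with fixed voltage magnitudes [2]. In a meshed network, the voltage angles must add up to zero around each cycle. This condition is a source of nonconvexity. It also wastes capacity, because it may overload one line while parallel routes are nearly idle.

Sojoudi and Lavaei [3] removed this condition with hardware. If every line outside a spanning tree has a controllable phase shifter and load over-satisfaction is allowed, then OPF reduces to a second-order cone program. Farivar and Low [4] obtained a parallel result for the branch flow model; see [5] for a survey. A stated aim of [3] is to use as few devices as possible, independently of loads and costs. In its experiments on the IEEE 30-bus system, one or two of the twelve phase shifters give nearly all of the benefit. Similar observations, together with structural conditions in a linearized model, appear in [6]. These works leave open what a small fraction of the devices guarantees on an arbitrary topology.

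The closest quantitative results concern linear electrical flows. Overloaded edges are deleted in [7] to improve the flow between one pair of terminals. The congestion of electrical routing on expanders is bounded in [8], [9], and a localization inequality for all graphs is proved in [10]. For $m$ identical lines, [9] and a standard expander decomposition imply that controlling $\varepsilon m$ lines limits the loss of capacity to a factor $O(\varepsilon^{-1}\log^2 m)$. No rule that makes the flows linear in the injections can avoid a logarithmic factor (Remark 2).

The present paper removes the dependence on $m$ and finds the optimal dependence on $\varepsilon$. It is shown that $\varepsilon m$ phase shifters reduce the loss factor of the linearized network to $O(\sqrt\kappa/\varepsilon)$, where $\kappa$ measures the disparity among the lines. For planar networks of bounded degree, $1/\varepsilon$ improves to $1/\sqrt\varepsilon$ up to logarithms of $1/\varepsilon$. These bounds are then carried over to the nonlinear equations. They give a transfer guarantee for lossless fixed-voltage networks and, for small angle limits and a narrow voltage band, a polynomial-time approximation of OPF. The results are worst-case scaling laws with large constants, and a zero duality gap is not claimed.

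*Notation 1:* The symbols below are used in the sequel.

- $\mathrm i$: Imaginary unit.
- $\|\cdot\|_p$: The $\ell_p$ norm of a vector. For a matrix, $\|\cdot\|_2$ is the spectral norm.
- $z_F$: Restriction of the vector $z$ to the index set $F$.
- $e\sim k$: Line $e$ is incident to bus $k$.
- $O(\cdot)$ and $\Omega(\cdot)$: Bounds up to absolute constants.

## II. PROBLEM FORMULATION

Consider a connected network with $n$ buses and a set $\mathcal L$ of $m$ arbitrarily oriented lines. Let $A$ be its incidence matrix, so that $(A^Tx)_e=x_k-x_l$ for $e=(k,l)$. A *placement* is the set $F\subseteq\mathcal L$ of lines having an ideal controllable phase shifter. The following quantities describe a line $e=(k,l)$:

- $g_e-b_e\mathrm i$: Admittance, with $g_e\ge0$ and $b_e>0$. Set $\alpha_e:=g_e/b_e$.
- $\theta_e\in[-\pi/2,\pi/2]$: Angle across the impedance of the line.
- $W_e:=|V_k||V_l|\exp(\theta_e\mathrm i)$, where $V_k$ is the voltage at bus $k$. Set $W_{kk}:=|V_k|^2$.
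- $f_e:=b_e\operatorname{Im}W_e$: Flow of the line, with the rating $u_e\in(0,b_e]$.
- $E_e:=u_e^2/b_e$: Size of the line. To leading order, $E_e$ and $\alpha_eE_e$ are its reactive and active losses at rated flow and unit voltages.

The injections at bus $k$ are

$$P_k=\sum_{e\sim k}g_e(W_{kk}-\operatorname{Re}W_e)+(Af)_k, \tag{1a}$$

$$Q_k=\sum_{e\sim k}b_e(W_{kk}-\operatorname{Re}W_e)-\sum_{e\sim k}A_{ke}\alpha_ef_e. \tag{1b}$$

The lines without a phase shifter must satisfy

$$\theta_e=(A^Tx)_e,\qquad \forall e\notin F, \tag{2}$$

for some bus angles $x\in\mathbf R^n$. As in the usual polar formulation, these angles are real numbers, so states that wind around a cycle are excluded.

**OPF($F$):** Minimize a convex function of the generator outputs $P_{G_k}$ subject to (1), (2), finite box limits on $P_{G_k}$, $Q_{G_k}$ and $W_{kk}$, the ratings $|f_e|\le u_e$, and

$$P_k\le P_{G_k}-P_{D_k},\qquad Q_k\le Q_{G_k}-Q_{D_k}. \tag{3}$$

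Here $P_{D_k}$ and $Q_{D_k}$ are the loads, and the inequalities in (3) express load over-satisfaction. The voltage limits are normalized so that they imply $1\le W_{kk}\le1+\nu$. Define

$$\sigma:=\max_e\frac{u_e}{b_e},\qquad \mu:=\max\{\nu,4\sigma^2\},\qquad \kappa:=\frac{\max_eE_e}{\min_eE_e},\qquad \|f\|_u:=\max_e\frac{|f_e|}{u_e}.$$

The lines are called *comparable* if $\kappa$ is bounded.

In the *basic model*, $g_e=0$, $|V_k|=1$, $\nu=0$, reactive power is unconstrained, and the active balance in (3) is an equality. Then $f_e=b_e\sin\theta_e$, as in [2].

*Definition 1:* In the basic model, let $\mathcal P(F)$ be the set of injections $Af$ attainable under (2) and the ratings. The *transfer share* $\lambda(F)$ is the supremum of all $\lambda\ge0$ such that $\lambda\mathcal P(\mathcal L)\subseteq\mathcal P(F)$.

Note that $\mathcal P(\mathcal L)=\{Ah:\|h\|_u\le1\}$. The placements of [3] have transfer share 1.

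*Definition 2:* Let $\mathcal K_F$ be the subspace of flows $f$ such that $f_e=b_e(A^Tx)_e$ for all $e\notin F$ and some $x$. The *loop-flow factor* $\rho(F)$ is the least $\rho$ such that every $h\in\mathbf R^m$ admits an $f\in\mathcal K_F$ with

$$Af=Ah,\qquad \|f\|_u\le\rho\|h\|_u .$$

A flow that saturates all lines leaving one bus shows that $\rho(F)\ge1$. As is customary in convex optimization, "polynomial time" means time polynomial in the input size and in the number of digits of accuracy. Three questions are addressed:

- How small can $\rho(F)$ be made with $|F|\le\varepsilon m$?
- What does a small $\rho(F)$ imply for the nonlinear problem?
- Can fewer phase shifters give the same guarantees?

## III. MAIN RESULTS

### A. A Selection Theorem

Electrical flows minimize energy, so they are well behaved in a Euclidean norm. Line ratings, however, constrain the largest entry. This subsection shows that a small set of coordinates closes the gap between these norms. The statement is given in dual form.

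Fix $T\in\mathbf R^{m\times m}$ with $\|T\|_2\le1$ and a number $q\in(0,1/4]$. Let $R$ be a random set containing each index independently with probability $q$. Set $c_0:=10^{-4}$ and define

$$J(z):=\{i:|(Tz)_i|\ge1\},$$

$$D(z):=\sum_{i=1}^m\ln(1+z_i^2)+\sum_{i\in R}\ln\big(1+(Tz)_i^2\big).$$

Observe that $|J(z)|\le\|z\|_2^2$.

*Lemma 1:* With probability at least $0.99$, every $z$ with $|J(z)|\ge qm/2$ satisfies $D(z)\ge c_0q|J(z)|/2$.

*Proof:* Consider the scales $s=2^jqm/2\le m$, $j=0,1,\dots$, and write $a:=c_0qs$. It suffices to rule out, at every scale, a vector with

$$|J(z)|\ge s,\qquad D(z)\le a. \tag{4}$$

If $a<1/2$, then $D(z)\le a$ forces $\|z\|_\infty<1$ and $\|z\|_2^2\le2a<1$, so $J(z)$ is empty. Hence, only the scales with $qs\ge5000$ matter.

Let $\mathcal U_d$ be the family of the sets $J(z)$ over all $z$ with at most $d$ nonzero entries. For an integer $1\le d\le m$, there are at most $(\mathrm em/d)^d$ supports of size $d$. On a fixed support, $J(z)$ is determined by which of $2m$ affine inequalities in $d$ variables hold. The Sauer–Shelah bound [11] allows at most $(2\mathrm em/d)^d$ such patterns. By monotonicity of the resulting bound,

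$$\ln|\mathcal U_d|\le2d\ln(4m/d)$$

for every real $d\in(0,m]$.

Put $\ell:=\ln(1/q)\ge\ln4$. For $d\in\{2a/\ell,\,2a\}$, one has $4m/d\le4\ell/(c_0q^2)\le1/(c_0q^4)$, and so $\ln(4m/d)\le11\ell$. Therefore,

$$\ln|\mathcal U_{2a/\ell}|\le44c_0qs,\qquad \ln|\mathcal U_{2a}|\le44c_0qs\ell. \tag{5}$$

Consider the following two events:

- (a) Every $U\in\mathcal U_{2a/\ell}$ with $|U|\ge s/2$ satisfies $|U\cap R|\ge qs/4$.
- (b) Every $U\in\mathcal U_{2a}$ with $|U|\le128a/\sqrt q$ satisfies $|U\cap R|<qs/16$.

By the Chernoff bounds, a single set violates (a) with probability at most $\exp(-qs/16)$. A single set violates (b) with probability at most

$$\left(\frac{\mathrm e\,q|U|}{qs/16}\right)^{qs/16}\le\big(2048\,\mathrm e\,c_0\sqrt q\big)^{qs/16}\le\exp(-qs\ell/32).$$

In view of (5), each event fails with probability at most $\exp(-qs/40)$. The sum of these probabilities over the scales with $qs\ge5000$ is less than $0.01$.

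Assume that both events hold and that $z$ satisfies (4). Write $z=z^1+z^2+z^3$, where the three parts contain the entries whose moduli lie in $(q^{-1/4},\infty)$, $(1,q^{-1/4}]$ and $[0,1]$, respectively. Since $D(z)\le a$, the vector $z^1$ has at most $2a/\ell$ nonzero entries and $z^2$ has at most $2a$. Moreover,

$$\|z^2\|_2^2\le2a/\sqrt q,\qquad \|z^3\|_2^2\le2a .$$

Define $U_1:=J(4z^1/3)$, $U_2:=J(8z^2)$ and $U_3:=J(8z^3)$. Then $|U_2|\le128a/\sqrt q$ and $|U_3|\le128a$. Because $J(z)\subseteq U_1\cup U_2\cup U_3$, it follows that $|U_1|\ge s/2$.

By (a) and (b), the set $R$ contains at least $qs/4-qs/16-128a\ge qs/8$ indices of $U_1\setminus(U_2\cup U_3)$. Each of them has $|(Tz)_i|\ge1/2$. Thus, $D(z)\ge(qs/8)\ln(5/4)>a$, which contradicts (4). ∎

Lemma 1 treats only the vectors whose images are large on many coordinates. Other vectors may violate its inequality, but the next proof shows that all violations can be covered by a small set. The exhaustion with random signs is adapted from the standard proof of Nikishin's factorization theorem [12].

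*Theorem 1:* There is an absolute constant $C_0$ with the following property. For every $T\in\mathbf R^{m\times m}$ with $\|T\|_2\le1$ and every $\varepsilon\in(0,1]$, there is an index set $F$ with $|F|\le\varepsilon m$ such that

$$\|Tz\|_1\le\frac{C_0}{\varepsilon}\big(\|z\|_1+\|(Tz)_F\|_1\big),\qquad\forall z\in\mathbf R^m. \tag{6}$$

*Proof:* Take $q=\varepsilon/4$ and $K=64/c_0$. By Markov's inequality, $|R|\le2qm$ with probability at least $1/2$. Fix such an $R$ for which the conclusion of Lemma 1 holds.

Start with $S=\emptyset$. As long as some $z$ satisfies

$$|J(z)\setminus S|>\frac KqD(z), \tag{7}$$

add $J(z)$ to $S$. Each step enlarges $S$, so the process terminates. It is claimed that $|S|<2qm$ at all times.

Suppose that $|S|\ge2qm$ after the vectors $z^1,\dots,z^r$ have been used. Summing (7) over the steps gives $\sum_jD(z^j)<q|S|/K$. Let $Z=\sum_j\xi_jz^j$, where the $\xi_j$ are independent uniform signs. For real numbers $a_j$, Jensen's inequality yields

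$$\mathbb E\ln\Big(1+\big(\textstyle\sum_j\xi_ja_j\big)^2\Big)\le\ln\big(1+\sum_ja_j^2\big)\le\sum_j\ln(1+a_j^2).$$

Hence, $\mathbb E D(Z)<q|S|/K$, and so $D(Z)\le4q|S|/K$ with probability at least $3/4$.

Every $i\in S$ belongs to some $J(z^j)$. Reversing $\xi_j$ changes $(TZ)_i$ by at least 2, so $i\in J(Z)$ with probability at least $1/2$. The variable $|J(Z)\cap S|$ is thus bounded by $|S|$ and has mean at least $|S|/2$. Consequently, it is at least $|S|/4$ with probability at least $1/3$.

Some choice of signs therefore gives both $|J(Z)|\ge|S|/4\ge qm/2$ and $D(Z)\le c_0q|S|/16$. Lemma 1 requires $D(Z)\ge c_0q|S|/8$. This contradiction proves the claim.

At termination, $|J(z/t)\setminus S|\le(K/q)D(z/t)$ for all $z$ and all $t>0$. Integrate this inequality over $t$, using $\int_0^\infty\ln(1+y^2/t^2)\,dt=\pi|y|$, to obtain

$$\sum_{i\notin S}|(Tz)_i|\le\frac{\pi K}{q}\big(\|z\|_1+\|(Tz)_R\|_1\big).$$

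Thus, (6) holds with $F=R\cup S$ and $C_0=1+4\pi K$. ∎

### B. Placement of Phase Shifters

*Theorem 2:* For every network and every $\varepsilon\in(0,1]$, there is a placement $F$ with $|F|\le\varepsilon m$ and

$$\rho(F)\le2C_0\sqrt\kappa/\varepsilon .$$

The placement depends only on $\varepsilon$, the graph and the susceptances.

*Proof:* Let $B=\operatorname{diag}(b_e)$, and let $\Pi$ be the orthogonal projection onto the range of $B^{1/2}A^T$. Apply Theorem 1 to $T=\Pi$, and put $M=C_0/\varepsilon$.

If $\|\beta\|_\infty\le1$, then (6) gives

$$z^T\Pi\beta\le M\|z\|_1+M\|(\Pi z)_F\|_1,\qquad\forall z.$$

The right side is the support function of the compact convex set of vectors $y+\Pi\gamma$, where $\|y\|_\infty\le M$, $\|\gamma\|_\infty\le M$ and $\gamma$ is supported on $F$. Hence, $\Pi\beta$ lies in this set. By scaling, every $\beta$ admits a vector $\gamma$ supported on $F$ with

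$$\|\gamma\|_\infty\le M\|\beta\|_\infty,\qquad \|\Pi(\beta-\gamma)\|_\infty\le M\|\beta\|_\infty. \tag{8}$$

Given $h$, take $\beta=B^{-1/2}h$ and $f=B^{1/2}\big(\Pi(\beta-\gamma)+\gamma\big)$. Then $f\in\mathcal K_F$, and $Af=Ah$ because $AB^{1/2}\Pi=AB^{1/2}$. Finally, $\|\beta\|_\infty\le\|h\|_u\max_e\sqrt{E_e}$ and $|f_e|/u_e\le2M\|\beta\|_\infty/\sqrt{E_e}$. ∎

*Remark 1:* The proof does not compute the entire placement in polynomial time, but it gives two efficient substitutes.

- *Incremental placement.* Draw $R$ until $|R|\le2qm$, and start with $F=R$. For a given $h$, a linear program either finds $\gamma$ in (8) or returns a vector $z$ violating (6). In the latter case, one of the vectors $z/|(\Pi z)_i|$ satisfies (7), and $S$ is enlarged. With probability at least $0.98$, no sequence of requests ever leads to more than $\varepsilon m$ devices.
- *Random placement.* Repeat the proof of Lemma 1 with the scales $s=1,2,4,\dots$ and $a=c_0qs/\ln(4m)$. The bounds (5) now follow from $\ln|\mathcal U_d|\le2d\ln(4m)$, and the other steps are unchanged. No set $S$ is needed, so $\rho(R)=O(\sqrt\kappa\,\varepsilon^{-1}\ln(4m))$ with probability at least $0.99$.

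The dependence on $\varepsilon$ can be improved if logarithms of $n$ are accepted or the graph is planar. Two known facts are needed. First, for arbitrary positive susceptances, the entrywise absolute value of $\Pi$ has spectral norm at most $\Lambda_n=O(\log^2n)$ [10]. Second, deleting $O(n/\sqrt r)$ suitable vertices of a planar graph leaves components with at most $r$ vertices [13].

*Theorem 3:* The following statements hold for every $\varepsilon\in(0,1]$:

- i) Every network has a placement with $\sum_{e\in F}E_e\le\varepsilon\sum_eE_e$ and $\rho(F)\le\Lambda_n\sqrt{1+1/\varepsilon}$.
- ii) Every planar network of maximum degree $\Delta$ has a placement with $|F|\le\varepsilon m$ and $\rho(F)=O\big(\sqrt{\kappa/\varepsilon}\,\log^2(2\Delta/\varepsilon)\big)$.

*Proof:* Fix $t^{\max}>\sum_eE_e/\min_eE_e$. For $t\in[1,t^{\max}]^m$, let $B_t$ and $\Pi_t$ correspond to the susceptances $b_e/t_e$. The flow $f=B_t^{1/2}\Pi_tB_t^{-1/2}h$ satisfies $Af=Ah$ and lies in $\mathcal K_F$ for $F=\{e:t_e>1\}$. Moreover, $|f_e|/u_e\le\omega_e(t)\|h\|_u$, where

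$$\omega_e(t):=\frac1{\sqrt{E_et_e}}\sum_j|(\Pi_t)_{ej}|\sqrt{E_jt_j}.$$

Put $r=\Lambda_n\sqrt{1+1/\varepsilon}$. By Brouwer's theorem, the map that projects each number $t_e\omega_e(t)/r$ onto $[1,t^{\max}]$ has a fixed point. At this point, $\omega_e\ge r$ if $t_e>1$, and $\omega_e\le r$ if $t_e<t^{\max}$. Hence,

$$r^2\sum_{e\in F}E_et_e\le\sum_e\omega_e^2E_et_e\le\Lambda_n^2\Big(\sum_eE_e+\sum_{e\in F}E_et_e\Big).$$

This gives $\sum_{e\in F}E_et_e\le\varepsilon\sum_eE_e$. In particular, no $t_e$ equals $t^{\max}$, and Part (i) follows.

For Part (ii), use [13] to find at most $\varepsilon m/2$ lines whose removal leaves components with $O(\Delta^2/\varepsilon^2)$ buses. Equip these lines and keep $f_e=h_e$ on them. Then apply Part (i) to each component with $\varepsilon/(2\kappa)$ in place of $\varepsilon$. ∎

### C. Transfer Capability and OPF

The factor $\rho(F)$ is defined by linear equations, but it also controls the nonlinear ones. Fix the voltage magnitudes and define $N:\ f\mapsto(N_e(f_e))_e$ by

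$$N_e(f_e):=b_e\arcsin\frac{f_e}{b_e|V_k||V_l|}-f_e,\qquad e=(k,l).$$

Since $b_e\theta_e=f_e+N_e(f_e)$, condition (2) is equivalent to $f+N(f)\in\mathcal K_F$.

Assume that $\mu\le1/8$. For $|f_e|\le2u_e$, the derivative of $N_e$ lies between $(1+\nu)^{-1}-1$ and $(1-4\sigma^2)^{-1/2}-1$, and hence in $[-\mu,\mu]$. Thus, $N(0)=0$ and $N$ is $\mu$-Lipschitz on the ball $\|f\|_u\le2$.

*Lemma 2:* Let $\rho=\rho(F)$ and assume that $8\mu\rho\le1$. Suppose that $\|f^0\|_u\le1$ and $f^0+N(f^0)-r^0\in\mathcal K_F$, where $\|r^0\|_u\le2\mu$. Then a flow $f$ satisfying

$$Af=Af^0,\qquad f+N(f)\in\mathcal K_F,\qquad \|f-f^0\|_u\le4\rho\|r^0\|_u$$

exists and can be found in polynomial time.

*Proof:* Given $f^j$ and $r^j$, solve a linear program to find $h^j\in\mathcal K_F$ with $Ah^j=Ar^j$ and $\|h^j\|_u\le\rho\|r^j\|_u$. Set

$$f^{j+1}=f^j-r^j+h^j,\qquad r^{j+1}=N(f^{j+1})-N(f^j).$$

This step preserves $Af^j$ and the relation $f^j+N(f^j)-r^j\in\mathcal K_F$. It moves the flow by at most $2\rho\|r^j\|_u$. As long as the iterates stay in the ball of radius 2, it follows that

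$$\|r^{j+1}\|_u\le2\mu\rho\|r^j\|_u\le\|r^j\|_u/4 .$$

By induction, the total displacement is at most $4\rho\|r^0\|_u\le1$, so the iterates do stay in that ball. They converge geometrically to the required flow. ∎

*Theorem 4:* In the basic model, every placement satisfies

$$\lambda(F)\ge\frac1{2\rho}\min\Big\{1,\ \frac1{\sigma\sqrt{32\rho}}\Big\},\qquad\text{where }\rho=\rho(F).$$

*Proof:* First assume that $32\rho\sigma^2\le1$, which means $8\mu\rho\le1$. Given $\|h\|_u\le1$, choose $f^0\in\mathcal K_F$ with $Af^0=Ah/(2\rho)$ and $\|f^0\|_u\le1/2$. Lemma 2 with $r^0=N(f^0)$ gives a flow that satisfies (2), has the same injections, and has norm at most $1/2+2\mu\rho<1$.

In the remaining case, apply this argument after multiplying all ratings by $1/(\sigma\sqrt{32\rho})$. This leaves $\rho$ unchanged and scales $\mathcal P(\mathcal L)$ by the same factor. ∎

To approximate OPF($F$), linear angle constraints are added to the conic relaxation of [3], in the spirit of [14].

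**Relaxed OPF($F$):** Treat $W_{kk}$ and $W_e$ as the variables, with $f_e=b_e\operatorname{Im}W_e$. Keep the objective, (1), (3) and all limits, and replace (2) by

$$|W_e|^2\le W_{kk}W_{ll},\qquad\forall e=(k,l)\in\mathcal L, \tag{9a}$$

$$|f_e-b_e(A^Tx)_e|\le\mu u_e,\qquad\forall e\notin F. \tag{9b}$$

*Theorem 5:* Assume that $\eta:=8\mu\rho(F)\le1$ and that OPF($F$) is feasible. An operating point satisfying (1) and (2) can be found in polynomial time such that:

- i) Its cost is at most the global optimum of OPF($F$), and it meets all generator and voltage limits.
- ii) $|f_e|\le(1+\eta)u_e$ for every line.
- iii) At bus $k$, the active and reactive constraints in (3) are violated by at most

$$3\eta\sum_{e\sim k}\alpha_eE_e\qquad\text{and}\qquad3\eta\sum_{e\sim k}E_e+\eta\min_{\alpha\in\mathbf R}\sum_{e\sim k}|\alpha_e-\alpha|u_e,$$

respectively. In the basic model, the balance equations hold exactly.

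*Proof:* A feasible point of OPF($F$) has $\|N(f)\|_u\le\mu$, and so it satisfies (9). The convex problem is therefore a relaxation. Solve it, keep its generator outputs and voltage magnitudes, and denote its flow by $f^0$. This gives Part (i).

By (9b) and the bound $\|N(f^0)\|_u\le\mu$, Lemma 2 applies with some $r^0$ of norm at most $2\mu$. It yields a flow $f$ satisfying (2), with $Af=Af^0$ and $\|f-f^0\|_u\le\eta$. This gives Part (ii).

At the new point, $\operatorname{Re}W_e=(W_{kk}W_{ll}-f_e^2/b_e^2)^{1/2}$. By (9a), the relaxed value of $\operatorname{Re}W_e$ is at most the same expression evaluated at $f_e^0$. For $|f_e|\le2u_e$, the derivative of this expression has modulus at most $3u_e/b_e^2$. Hence, $\operatorname{Re}W_e$ decreases by at most $3\eta E_e/b_e$.

Substitute this bound into (1). The term $(Af)_k$ is unchanged. For every $\alpha$, the last sum in (1b) changes by $\sum_{e\sim k}A_{ke}(\alpha_e-\alpha)(f_e-f_e^0)$. The two bounds in Part (iii) follow. In the basic model, the balance equations are linear in $Af$, so they can be imposed in the relaxation and are preserved. ∎

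The errors in Part (iii) are a fraction $3\eta$ of the rated line losses, apart from one reactive term. That term vanishes when the lines at the bus have a common resistance-to-reactance ratio. Theorems 2, 4 and 5 combine into the main positive result.

*Corollary 1:* For every network and every $\varepsilon\in(0,1]$, there is a placement of at most $\varepsilon m$ phase shifters with both of the following properties:

- i) In the basic model, $\lambda(F)=\Omega(\varepsilon/\sqrt\kappa)$ whenever $\sigma^2\le\varepsilon/\sqrt\kappa$.
- ii) If $\eta_0:=16C_0\sqrt\kappa\,\mu/\varepsilon\le1$, then Theorem 5 holds with $\eta\le\eta_0$ for all feasible loads and generator limits and all convex costs.

### D. Lower Bounds

The next theorem shows that the order $\varepsilon$ in Part (i) of Corollary 1 cannot be improved.

*Theorem 6:* For all $\varepsilon,\sigma\in(0,1]$, there are arbitrarily large 6-regular networks in the basic model, with $b_e=1$ and $u_e=\sigma$, such that $\lambda(F)=O(\varepsilon+\sigma^2)$ for every placement with $|F|\le\varepsilon m$.

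*Proof:* Since $\lambda(F)\le1$, it may be assumed that $\varepsilon$ is below a small absolute constant. Take a 6-regular Ramanujan graph from [15] with $\log n\ge1/\varepsilon$. Its girth is $\Omega(\log n)$, and at least $|U|/2$ lines leave every set $U$ of at most $n/2$ buses.

Let $Z$ be a largest set of at most $n/2$ buses that is left by at most $|Z|/4$ lines outside $F$; the empty set qualifies. Then $|Z|\le4|F|$. Let $H$ be the graph obtained by deleting $Z$ and $F$. Only $O(\varepsilon n)$ lines are missing from $H$.

Every set $U$ of at most $n/2$ buses of $H$ is left by at least $|U|/4$ lines of $H$. For $|U|\le n/4$, this follows from the maximality of $Z$, applied to $Z\cup U$. For larger $U$, it holds because few lines are missing. By Cheeger's inequality, the Laplacian $L$ of $H$ has a spectral gap $\zeta=\Omega(1)$. Let $\delta_k$ denote a standard basis vector. Writing the pseudoinverse $L^+$ as an integral of the centered heat kernel gives

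$$\|L^+\delta_k\|_1\le\int_0^\infty\min\{2,\sqrt n\exp(-\zeta t)\}\,dt=O(\log n). \tag{10}$$

For a line $e=(k,l)$ of $H$, let $x^e=L^+(\delta_k-\delta_l)$, extended by zero on $Z$, and let $a^e=A^Tx^e$. Obtain $c^e$ from $a^e$ by zeroing the entries outside $H$ and subtracting 1 from entry $e$. Then $c^e$ is a circulation supported in $H$.

By (10) and the symmetry of $L^+$, one has $\sum_{e\in H}|x^e_k|=O(\log n)$ for every bus $k$. Summing over the endpoints of the missing lines yields

$$\sum_{e\in H}\|a^e-c^e\|_1\le m+O(\varepsilon n\log n)=O(\varepsilon n\log n).$$

A circulation decomposes into cycles that follow its signs. Hence, $\|c^e\|_1$ is at least the girth times $|c^e_e|=|1-a^e_e|$. Moreover, $\sum_{e\in H}a^e_e=\operatorname{trace}(LL^+)<n$, while $H$ has at least $2n$ lines. Therefore,

$$\sum_{e\in H}\|c^e\|_1=\Omega(n\log n).$$

It follows that some pair $(a,c)=(a^e,c^e)$ with $c\ne0$ satisfies $\|a-c\|_1\le\tau\|c\|_1$, where $\tau=O(\varepsilon)$ and $\tau\le1/2$.

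Take $h=\sigma\operatorname{sign}(a)$, and suppose that $\lambda Ah\in\mathcal P(F)$ is realized by a flow $f$ with line angles $\theta$. Since $c$ is a circulation that vanishes on $F$, (2) gives $c^T\theta=0$. Also, $|f_e-\theta_e|\le\sigma^3$. Consequently,

$$\lambda\sigma\|a\|_1=a^Tf=(a-c)^Tf+c^T(f-\theta)\le\sigma(\tau+\sigma^2)\|c\|_1 .$$

The inequality $\|a\|_1\ge\|c\|_1/2$ completes the proof. ∎

*Remark 2:* On the same graphs, every linear routing rule loses a factor $\Omega(\log n)$, as is familiar in oblivious routing. Suppose that $f=Mh$ depends linearly on $Ah$ and that $AM=A$. Then $M$ is a projection of rank $n-1$, and the columns of $I-M$ are circulations whose diagonal entries sum to $m-n+1$. By the girth bound, some row of $M$ has $\ell_1$ norm $\Omega(\log n)$. The control behind Theorem 2 is thus necessarily nonlinear.

Part (ii) of Corollary 1 uses a linear number of devices. The following variant of the hardness theorem of [2] shows that the exponent cannot be lowered unless $\mathrm P=\mathrm{NP}$.

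*Theorem 7:* Fix rational numbers $\sigma,\delta\in(0,1)$. For networks in the basic model with $b_e=1$ and $u_e=\sigma$, it is NP-hard to distinguish between the following cases:

- i) OPF($\emptyset$) is feasible.
- ii) OPF($F$) is infeasible for every $F$ with $|F|\le m^{1-\delta}$, even if the ratings are dropped and only $|\theta_e|\le\pi/2$ is kept.

*Proof:* Start from positive one-in-three satisfiability, which is NP-complete [16]. Each clause requires three unknowns to sum to 1. For every variable, add a partner unknown and require the pair to sum to 1. The resulting system has a solution in $\{-1,0,1\}$ if and only if the formula is satisfiable.

Fix an integer $p\ge4/\sigma$. Define $t_0\in(0,\pi/4)$ by $\cos t_0=(p^2-1)/(p^2+1)$, so that $s:=\sin t_0=2p/(p^2+1)$. For every unknown $j$, introduce real numbers $t_j,t_j'$ and the equations

$$\sin t_j+\sin t_j'=0,\qquad (p^2+1)\sin2t_j+2(p^2-1)\sin t_j'=0. \tag{11}$$

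These imply $\sin t_j(\cos t_j-\cos t_0)=0$, and hence $\sin t_j\in\{-s,0,s\}$. For every clause or pair $C$, add the equation

$$\sum_{j\in C}\sin t_j=s. \tag{12}$$

A network is now built for (11) and (12), using a large integer $M$:

- Create a reference bus with angle 0. For each $t\in\{t_j,t_j'\}$, create a bus whose angle is written as $2Mt$. Give all these buses generators whose limits, of both signs, are too wide to bind.
- For each equation, create a bus whose load is $M$ times the right side, and join it to the reference bus by one line.
- For a term $d\sin t$, join the bus of $t$ to the bus of the equation by $dM$ paths of $2M$ lines. For a term $d\sin2t$, use $dM$ paths of $M$ lines. The paths have disjoint interiors, whose buses have zero injection.

Without phase shifters, the lines of a path carry equal flows and thus have equal angles. The angle of an equation bus is at most $\pi/2$ in modulus, and its line to the reference bus carries at most 1. After division by $M$, the balance at this bus is therefore the desired equation up to an error $O(p^2/M)$.

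Choose $M$, depending only on $p$, so large that this error is less than $s/4$ and the perturbed equations (11) put $\sin t_j$ within $s/4$ of $\{-s,0,s\}$. This is possible by continuity and periodicity. Rounding the numbers $(\sin t_j)/s$ then solves the original system.

Conversely, given a solution $\xi$ of that system, take $t_j=-t_j'=\xi_jt_0$ and give the equation buses angle 0. All balances hold exactly, and every line carries at most $2s\le\sigma$.

Finally, suppose that this network has $m_0$ lines. Take $m_0^{\lceil1/\delta\rceil}$ copies of it that share the reference bus. The number of copies exceeds $m^{1-\delta}$, so every admissible placement leaves one copy without a phase shifter. ∎

## IV. EXAMPLES

*Example 1:* The following network appears in [7]. Two terminals are joined by one direct line and by $p\ge2$ paths of $p$ lines each, where $b_e=1$ and $u_e=\sigma$. Hence, $m=p^2+1$. In the basic model:

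- With a phase shifter on the direct line, the terminals can exchange $(p+1)\sigma$ units of power.
- Without phase shifters, an angle $\theta\ge0$ across the direct line transfers $\sin\theta+p\sin(\theta/p)$ units. The rating of that line keeps this value below $3\sigma$.

Thus, $\lambda(\emptyset)=O(m^{-1/2})$ even for identical lines, and no size-independent guarantee is possible without devices.

Now connect many copies in series. If $\varepsilon<1/(p^2+1)$, every placement of at most $\varepsilon m$ phase shifters misses one copy. The largest such $p$ gives planar networks of degree $O(\varepsilon^{-1/2})$ with $\lambda(F)=O(\sqrt\varepsilon)$. For small $\sigma$, the planar bound obtained from Theorems 3 and 4 is therefore tight up to a factor $O(\log^2(2/\varepsilon))$.

*Example 2:* Consider a triangle in which one line has $b_e=1$ and $u_e=s$, while the other two have $b_e=2$ and $u_e=ps$. Here $p\ge2$ and $s$ is small, so $\kappa=p^2/2$. The ratings allow a transfer of $(p+1)s$ between the ends of the first line, but the linear flow sends half of it through that line. In a chain of such triangles, every placement with $|F|<m/3$ satisfies $\rho(F)\ge(p+1)/2>\sqrt{\kappa/2}$. Hence, for fixed $\varepsilon<1/3$, the factor $\sqrt\kappa$ in Theorem 2 is necessary.

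## V. CONCLUSIONS

This work studies networks in which only a fraction $\varepsilon$ of the lines, selected independently of loads and costs, have phase shifters. For lossless networks with fixed voltage magnitudes, comparable lines and sufficiently small angle limits, the best transfer share that can be guaranteed on all topologies is of order $\varepsilon$. The same placement allows OPF to be approximated in polynomial time, with exact balance, no excess cost and a relative overload $O(\sigma^2/\varepsilon)$. With $m^{1-\delta}$ devices, this task is NP-hard for every overload factor. Losses, reactive limits and a narrow voltage band can be included at the price of explicit balance errors. It remains open whether the entire placement of Theorem 2 can be computed in advance in polynomial time. The constant $C_0$ obtained here is about $8\times10^6$, and reducing it to a practical size is also open.
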